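# A Word-RAM Algorithm for Minimum Cost Flow with Doubly Logarithmic Dependence on Capacities and Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe a scaling algorithm for minimum cost flow with integer data. Suppose the network has $n$ nodes and $m$ arcs, and its capacities and costs have absolute values at most $U$ and $C$. Let $L=O(\log(nUC))$ be the length of the numbers in bits. For every fixed $\gamma>0$, the algorithm finds an exact optimum in $O(m^{1+\gamma}\sqrt n\,(\log L)^{O(1)})$ expected time. The machine is a word RAM whose words hold $L$ bits, with Boolean operations, shifts, and random words. When both capacities and costs are long, the best previous bound we know is Orlin's $\tilde O(m^2)$.

The algorithm relaxes the optimality conditions on flows and on reduced costs at the same time. This reduces the problem to roughly $\min(L,m)$ batches of problems with short data. Each batch is solved by the parallel algorithm of Lee and Sidford, in its usual finite-precision form, simulated inside machine words. Because it uses word operations and randomization, the algorithm is not strongly polynomial in the classical sense.

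**Key words:** minimum cost flow, scaling, relaxed optimality, word RAM, cycles and cuts

## 1 Introduction

The canceling algorithms of Shigeno, Iwata, and McCormick (2000) solve the minimum cost flow (MCF) problem by relaxing one side of the optimality conditions. Their primal algorithm relaxes the costs by $\varepsilon$, and their dual algorithm relaxes the bounds by $\delta$. A phase treats the whole network but gains only one bit of accuracy. The number of phases therefore multiplies the running time. It is about $\log C$ or $\log U$ in the weakly polynomial versions, and about $m$ in the strongly polynomial ones.

Here we relax both sides at once and remove nearly all of this factor. Throughout, the network is connected, with $n\ge2$ nodes and $m$ arcs. Its bounds and costs are integers of absolute values at most $U\ge1$ and $C\ge1$, and
$$L=\lceil\log_2(nUC)\rceil+3 .$$

**Theorem 1.1** *Fix $\gamma>0$. There are a constant $c$ and a randomized algorithm that, given an MCF problem with finite integer data, returns an optimal flow and optimal node potentials, or reports infeasibility. The answer is always correct. On a word RAM with word length $w\ge\max(L,\log_2 m)$, the expected running time is*
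$$O\big(m^{1+\gamma}\sqrt n\,(\log L)^{c}\big).$$

The proof uses one substantial outside result, the parallel algorithm of Lee and Sidford (2014), in the form stated as Theorem 3.2. If $L\le 2^{m^{o(1)}}$, and in particular if the numbers have polynomially many bits, the factor $(\log L)^c$ can be absorbed into $m^\gamma$.

### 1.1 What Can Be Done in One Operation?

Classical bounds for MCF charge unit time for arithmetic on numbers as long as the data. The word RAM makes this convention precise. Its memory consists of $w$-bit words, and each input number fits in one. Addition, subtraction, comparison, bitwise Boolean operations, shifts, and drawing a random word each take unit time. Running times that do not grow with $w$ have been studied in this model since Fredman and Willard (1993); a well-known example is the shortest path algorithm of Thorup (1999).

We never need words longer than the data already require. What we exploit is that long data bring long words with them, so one operation can act on many short numbers. Once $L$ is well above $\sqrt n$, our bound is smaller than the $mL$ bits needed to write $m$ numbers of full length.

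Theorem 1.1 says nothing about arbitrary real data, and it keeps a power of $\log L$. Our algorithm also is not a canceling algorithm in the strict sense, although cycles and cuts organize its work.

### 1.2 A Survey of Earlier Bounds

Table 1 lists the bounds most relevant to ours, with $\mathrm{SP}=O(m+n\log n)$ the time for a shortest path problem with non-negative costs.

| Algorithm | Weakly polynomial bound | Strongly polynomial bound |
|---|---|---|
| Cycle canceling, Shigeno et al. (2000) | $mn\log n\log(nC)$ | $m^2n\log^2n$ |
| Cut canceling, Shigeno et al. (2000) | $m\,\mathrm{SP}\log U$ | $m^2\,\mathrm{SP}\log n$ |
| Double scaling, Ahuja et al. (1992) | $mn\log\log U\log(nC)$ | |
| Orlin (1993) | | $m\,\mathrm{SP}\log n$ |
| Lee and Sidford (2014) | $m\sqrt n\,L^{O(1)}$ | |
| Chen et al. (2022), van den Brand et al. (2023) | $m^{1+o(1)}\log U\log C$ | |
| Wice (2026) | $m\,L^{O(1)}$ | |
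| **This paper (word RAM)** | $m^{1+\gamma}\sqrt n\,(\log L)^{O(1)}$ | |

*Table 1: Running times for MCF, up to constant factors.*

The recent algorithms are close to optimal when $L$ is small, and we do not improve them there. Their advantage disappears as the numbers grow. When $\log U$ and $\log C$ both exceed $\sqrt m$, Orlin's bound is the best earlier entry, up to subpolynomial factors. Numbers of this length arise whenever priorities among the arcs are encoded lexicographically. In this range we gain a factor of almost $m/\sqrt n$, provided $L\le2^{m^{o(1)}}$.

Bounds independent of the data have recently improved for some special cases. Examples are shortest paths (Hair et al. (2026)) and maximum flow in structured networks (Dadush et al. (2025)).

### 1.3 Overview of Our Algorithm

Picture each arc as a point in the plane, with coordinates the logarithms of its flow and its reduced cost. A relaxed optimality condition says that some upper right quadrant contains no arc. We maintain many such quadrants, with corners along a descending staircase.

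Three facts drive the algorithm.

1. The steps of the staircase can all be lowered at once, by solving MCF problems on minors with disjoint arc sets. Each problem sees only a window of the bits of the data.
2. A window containing no value of an optimal solution can be crossed in one step, however wide it is. We do not know these windows in advance, but we can find them by bisection.
3. At the bottom of the resulting recursion, all the problems have short data, so a parallel algorithm for them can be run inside machine words.

There are about $\min(L,m)$ batches at the bottom, each costing about $\sqrt n\,(1+m/w)$. Since $L\le w$, the product is about $m\sqrt n$.

Several ingredients come from earlier work. Andersson et al. (1998) sort integers by shortening them until many fit in a word and then running a parallel algorithm on the words. Our simulation lemma follows Pratt and Stockmeyer (1976) and the packed sorting of Albers and Hagerup (1997). The division of arcs between cycles and cuts is due to Minty (1960). Proximity arguments go back to Tardos (1985), and Orlin (1993) skips idle scales. Vavasis and Ye (1996) group variables into layers by magnitude, and Becker et al. (2016) and Fox (2023) pass to minors in which the numbers have a bounded range.

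Section 2 sets up the relaxation, and Section 3 develops the tools for short data. Section 4 shows how to lower a staircase. Section 5 gives the algorithm and proves Theorem 1.1. Section 6 discusses limitations and open questions.

## 2 The Basics of Two-Sided Relaxation

The problem is
$$\text{(P)}\qquad \min\sum_e c_ey_e\quad\text{over circulations } y \text{ with } l\le y\le u .$$
Node potentials $\pi$ define the *tension* $\Delta\pi_e=\pi_i-\pi_j$ on each arc $e=i\to j$. They prove a feasible $y$ optimal if $y_e=l_e$ whenever $c_e+\Delta\pi_e>0$, and $y_e=u_e$ whenever $c_e+\Delta\pi_e<0$.

Cycles are simple and may traverse arcs backward. A loop counts as a cycle. The *sum around* a cycle adds its forward arcs and subtracts its backward arcs. The *net flow* into a node set is inflow minus outflow. Recall that every circulation is a positive combination of *conformal* cycles, meaning cycles that agree with it in sign.

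### 2.1 Removing the Bounds

Replace each arc $e=i\to j$ by an *auxiliary* node $v_e$ and arcs $i\to v_e$ and $j\to v_e$, of costs $c_e$ and $0$. Give each of these two arcs an *artificial* reverse arc of cost $2nC$. Call this network $G$. It has $M=4m$ arcs.

We represent $y$ by net flows $y_e-l_e$ from $i$ to $v_e$ and $u_e-y_e$ from $j$ to $v_e$. Let $x^0\ge0$ represent $y=0$, using at most one arc of each opposite pair. A flow $x$ on $G$ is *feasible* if $x\ge0$ and $x-x^0$ is a circulation. The feasible flows that avoid artificial arcs correspond to the feasible solutions of (P), with costs differing by a constant.

The *slack* $s_e$ of an arc of $G$ is its cost plus $\Delta\pi_e$. A slack vector is *feasible* if $s\ge0$. Potentials $C$ on original nodes and $0$ on auxiliary nodes give a feasible slack vector $s^0$. A feasible pair $(x,s)$ is optimal if $x_es_e=0$ for all $e$.

**Lemma 2.1** *Let $(x,s)$ be optimal in $G$. If $x$ uses an artificial arc, then (P) is infeasible. Otherwise $x$ and the potentials of the original nodes solve (P).*

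**Proof:** Suppose $x$ uses an artificial arc and some feasible $x'$ uses none. Then $x'-x$ has a conformal cycle that decreases an artificial arc and increases none. This cycle visits at most $n$ auxiliary nodes, so it costs at most $-2nC+nC<0$. This contradicts optimality.

For the second claim, $c_e+\pi_i-\pi_j$ equals the slack of $i\to v_e$ minus the slack of $j\to v_e$. If it is positive then $y_e=l_e$, and if it is negative then $y_e=u_e$. ∎

For the analysis, fix an optimal pair $(x^*,s^*)$ with $x^*$ basic. Then $x^0<2^L$ and $x^*\le M2^L$. Every feasible slack is less than $2^L$, since the slacks of two opposite arcs sum to at most $2nC+C$.

### 2.2 Relaxed Optimality

A *minor* is a network obtained from $G$ by contracting and deleting arcs and discarding isolated nodes. Its arcs keep their names, so $x^*$ and $s^*$ are defined on them. Let $x,s\ge0$ be vectors on the arcs of a minor, and let $\alpha,\beta$ be integers.

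- The pair $(x,s)$ is *clean at* $(\alpha,\beta)$ if no arc has both $x_e\ge2^\alpha$ and $s_e\ge2^\beta$.
- It is *faithful at* $(\alpha,\beta)$ if the net flow of $x-x^*$ into every node set is at most $2^\alpha$ in absolute value, and the sum of $s-s^*$ around every cycle is at most $2^\beta$ in absolute value.

Cleanness relaxes complementary slackness on both sides. Faithfulness says that the data of the minor are close to those of the true problem. Both properties persist when $\alpha$ or $\beta$ increases. Faithfulness also persists when we add a circulation to $x$ or a tension to $s$.

Put
$$\kappa=\lceil\log_2(8(M+2)^2)\rceil,\qquad \theta=2^{-\kappa}.$$

**Lemma 2.2** *A feasible pair on $G$ that is clean at $(-\kappa,-\kappa)$ can be made integral and optimal by rounding its potentials and solving one MCF problem on $G$ with $O(\kappa)$-bit data.*

**Proof:** Let $R=\{e: x_e<\theta\}$. Among flows $x'$ with the same node balances and $\lfloor x\rfloor\le x'\le\lceil x\rceil$, find an integral one that minimizes the total flow on $R$. After subtracting $\lfloor x\rfloor$, this problem has $O(\kappa)$-bit data. The flow $x$ has objective value below $M\theta<1$, so $x'$ vanishes on $R$.

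For $t\in\{0,\theta,\dots,M\theta\}$, consider the potentials $\lfloor\pi+t\rfloor$. They give the arc $e=i\to j$ the slack
$$\lfloor\pi_j+t+s_e\rfloor-\lfloor\pi_j+t\rfloor\ge0 .$$
If $e\notin R$ then $s_e<\theta$, so this slack is non-zero for at most one of the $M+1$ values of $t$. Hence some $t$ makes it zero on all arcs outside $R$. ∎

## 3 Computing with Short Numbers

### 3.1 Parallel Steps in Machine Words

Our parallel machine is a randomized PRAM with concurrent reads and writes, in which the lowest-numbered writer wins. A program has *size* $P$ if it uses at most $P$ processors and $P$ memory cells.

**Lemma 3.1** *A step of a PRAM program of size $P$ with $\nu$-bit cells, where $\nu\ge\log_2P$, can be simulated on the word RAM in $\nu^{O(1)}(1+P/w)$ time.*

**Proof:** For each bit position of the cells, registers, and program counters, store one string of $P$ bits packed into words. A Boolean operation on two strings, a shift by any distance, and drawing a random string each take $O(1+P/w)$ time. The strings that spell out the processor indices are periodic, and we build them by doubling.

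The local part of a step is a Boolean circuit with $\nu^{O(1)}$ gates, the same for all processors. We evaluate it gate by gate on the strings.

For memory access, make one record for each cell and one for each request. Sort the records by address, with each cell first and its requests following in processor order. We use the bitonic network of Batcher (1968), which has $O(\log^2P)$ layers. Each layer compares records at a fixed distance, so it needs $O(1)$ shifts of each string and one circuit evaluation.

For writes, each cell takes the value of the first request after it, if the addresses match. For reads, the value of a cell is passed to its requests by $O(\log P)$ shifts at doubling distances. A second sort returns the records to their places. ∎

The cost of a step depends on the size of the program, even when few processors are active. We therefore run each part of our algorithm in an array of its own, and copy data between arrays by shifts.

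We use standard parallel routines for sorting, prefix sums, connected components, spanning forests, and sums over subtrees or root paths (JáJá (1992)). They take polylogarithmically many steps and near-linear size. The same holds when the summands are long numbers stored one bit per cell.

### 3.2 Minimum Cost Flows with Short Data

**Theorem 3.2** (Lee and Sidford (2014)) *Consider a feasible MCF problem with $n'$ nodes, $m'$ arcs, and $\nu$-bit integer data, where $\nu\ge\log_2m'$. With probability at least $1/2$, an optimal integral flow is found in $\sqrt{n'}\,\nu^{O(1)}$ steps by a PRAM program of size $m'\nu^{O(1)}$ with cells of $\nu^{O(1)}$ bits.*

Lee and Sidford state their result as bounds on work and depth. The size bound reflects the form of their algorithm. It performs $\sqrt{n'}\,\nu^{O(1)}$ iterations of near-linear work each, using the solver of Peng and Spielman (2014), and it carries only $O(m')$ numbers from one iteration to the next. As is usual for these algorithms, we take their arithmetic to be carried out to $\nu^{O(1)}$ bits. Parallel arcs are allowed.

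The network $G$ has $n+m$ nodes, but only $n$ of them affect the number of steps. In a network without negative directed cycles, the *distance* of a node is the least cost of a directed path ending there, where the empty path is allowed.

**Lemma 3.3** *Let $H$ be a minor with $m'$ arcs, and replace each arc by at most two parallel or opposite arcs. Given $\nu$-bit integer data, with $\nu\ge\kappa$, we can solve either of the following problems.*

1. *Find an optimal integral flow for a feasible MCF problem on this network, together with the distances in its residual network.*
2. *Find the distances in this network, if it has no negative directed cycle.*

*An attempt takes $\sqrt n\,\nu^{O(1)}$ steps and size $m'\nu^{O(1)}$. It succeeds with constant probability, and success can be checked.*

**Proof:** A node $v$ of $H$ that contains no original node has $O(1)$ arcs. It has at most two neighbors $i,j$, and both contain original nodes.

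For part 1, consider the least cost of meeting the demand of $v$, as a function of the net flow from $i$ into $v$. This function is convex and piecewise linear with $O(1)$ pieces. So we can replace $v$ by $O(1)$ arcs from $i$ to $j$ and move its demand to $j$. Loops,, and such nodes with a single neighbor, are settled directly. At most $n$ nodes remain, and Theorem 3.2 applies.

To find distances, add a source with a zero-cost arc to every node. Bypass each such $v$ by arcs representing the two-arc paths through it. Then send one unit from the source to each remaining node at minimum cost, with capacities too large to bind. The arcs that carry flow lie on shortest paths and connect all the nodes. Summing costs along a spanning tree of these arcs gives the distances. The distances of the bypassed nodes follow from those of their neighbors.

Feasibility and complementary slackness certify all the answers. ∎

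We repeat failed attempts. When polynomially many problems are solved side by side, $O(\log m)$ rounds of attempts suffice in expectation.

### 3.3 Computing Cycles and Cuts

Color the arcs of a minor green, yellow, or red. Call a cycle *passable* if it has no red arc and traverses its yellow arcs forward. Let $E$ consist of the green arcs and the yellow arcs that lie on passable cycles. We need the following constructive form of Minty's painting lemma.

**Lemma 3.4** *One application of Lemma 3.3, with $\nu=O(\kappa)$, finds $E$, an integral circulation $z$, and integral potentials $\phi$ such that:*

1. *$|z|\le M+2$, $z=0$ outside $E$, and $z\ge1$ on the yellow arcs of $E$;*
2. *$-M\le\phi\le0$, $\Delta\phi=0$ on $E$, and $\Delta\phi\ge1$ on the yellow arcs outside $E$.*

**Proof:** Delete the red arcs. Give each green arc cost $0$ and bounds $\pm(M+1)$. Replace each yellow arc by one copy of cost $-1$ and capacity $1$, and one copy of cost $0$ and capacity $M+1$. Let $z$ be an optimal circulation, and let $\phi$ be the distances in its residual network.

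Every feasible circulation is a sum of passable cycles, so $z=0$ outside $E$. Summing one passable cycle through each yellow arc of $E$ gives a solution that saturates every usable copy of cost $-1$. This solution is optimal, and therefore $z\ge1$ on the yellow arcs of $E$.

The same solution has absolute value at most $M$ on every arc. By complementary slackness, $\Delta\phi=0$ on green arcs and $\Delta\phi\ge0$ on yellow arcs. Summing around passable cycles gives $\Delta\phi=0$ on all of $E$. On a yellow arc outside $E$, the copy of cost $-1$ is unsaturated, so $\Delta\phi\ge1$. ∎

## 4 Merging Relaxed Optimality Conditions

### 4.1 Subproblems

The recursion has a constant number $h$ of levels, to be chosen from $\gamma$. Let $g\ge2$ be the least power of two with $g^h\ge\min(L,M+1)$. Let $d\ge0$ be the least integer with $2^dg^h\ge L$. For $0\le\ell\le h$ put
$$Q=14(d+1)g,\qquad f_\ell=3\kappa(5Q)^\ell,\qquad \lambda_\ell=48\kappa\,(70(d+1))^h g^{\ell+1},\qquad \Lambda_\ell=2^d\lambda_\ell .$$

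At level $\ell$, we allow $Q$ stages and a loss of $f_\ell$ bits of accuracy. The numbers $\lambda_\ell$ and $\Lambda_\ell$ govern the widths of the windows. The definitions give
$$f_\ell=5Qf_{\ell-1}\quad\text{and}\quad \lambda_{\ell-1}\ge16f_\ell\qquad(1\le\ell\le h).\tag{1}$$

A *level $\ell$ subproblem* consists of a minor $H$, vectors $x,s\ge0$ on its arcs, a *flow range* $[\alpha,\alpha']$, and a *slack range* $[\beta,\beta']$. The ranges have integer ends and lengths between $\lambda_\ell/4$ and $\Lambda_\ell$. We require four conditions.

- **(S1)** The entries of $x$ are multiples of $2^{\alpha-3f_\ell}$, and those of $s$ are multiples of $2^{\beta-3f_\ell}$. On $H$ we have $x,x^*\le2^{\alpha'+3f_\ell}$ and $s,s^*\le2^{\beta'+3f_\ell}$.
- **(S2)** The pair is clean at $(\alpha',\beta)$ and at $(\alpha,\beta')$.
- **(S3)** The pair is faithful at $(\alpha,\beta)$.
- **(S4)** The arcs with $x_e\ge2^{\alpha'}$ contain no directed cycle. Each arc with $s_e\ge2^{\beta'}$ is a forward arc of a cycle whose backward arcs all have slack below $2^{\beta'}$.

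A *solution* is a circulation $\xi$ and potentials $\psi$, in the units of (S1), such that:

- $|\xi|\le2^{\alpha'+f_\ell}$ and $|\psi|\le2^{\beta'+f_\ell}$;
- the pair $(x+\xi,\,s+\Delta\psi)$ is non-negative and clean at $(\alpha+f_\ell,\beta+f_\ell)$.

For the rest of this section, fix $\ell\ge1$ and write $f=f_{\ell-1}$. Note that $f\ge3\kappa$.

### 4.2 Proximity

Suppose $(x,s)\ge0$ is clean and faithful at $(\alpha,\beta)$ on a minor $H$. Put $\delta=2^{\alpha+2f}$ and $\varepsilon=2^{\beta+2f}$. Color an arc green if $x_e\ge\delta$, red if $s_e\ge\varepsilon$, and yellow otherwise. By cleanness, green arcs have $s_e<2^\beta$ and red arcs have $x_e<2^\alpha$, so no arc gets two colors. Define $E$ as in Section 3.3.

The next lemma shows that $E$ sorts the arcs correctly with respect to the optimal pair.

**Lemma 4.1** *If $e\notin E$, then $x^*_e\le(M+2)\delta$. If $e\in E$, then $s^*_e\le(M+2)\varepsilon$.*

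**Proof:** Suppose $e\notin E$ and $x^*_e>(M+2)\delta$. Put $z=x^*-x$. Since $e$ is not green, $z_e>(M+1)\delta$. Let $W$ be the set of nodes reachable from the head of $e$, using arcs with $z\ge\delta$ forward and arcs with $z\le-\delta$ backward.

If the tail of $e$ were outside $W$, the net flow of $z$ into $W$ would exceed $2\delta$, contrary to faithfulness. So $e$ lies on a cycle whose forward arcs have $x^*>0$, hence $s^*=0$, and whose backward arcs are green. By faithfulness, the forward slacks on this cycle sum to at most the backward slacks plus $2^\beta$. This is at most $(M+1)2^\beta<\varepsilon$. The cycle therefore has no red arc and is passable, so $e\in E$, a contradiction.

Now suppose $e\in E$ and $s^*_e>(M+2)\varepsilon$. Put $t=s^*-s$. Since $e$ is not red, $t_e>(M+1)\varepsilon$. Let $W$ be the set of nodes reachable from the head of $e$, using arcs with $t>-\varepsilon$ forward and arcs with $t<\varepsilon$ backward.

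If the tail of $e$ were in $W$, the sum of $t$ around some cycle would exceed $2\varepsilon$, contrary to faithfulness. So $e$ enters $W$. Arcs leaving $W$ have $t\le-\varepsilon$ and are red. Arcs entering $W$ have $s^*>0$, hence $x^*=0$. By faithfulness, the flow of $x$ entering $W$ is at most the flow leaving it plus $2^\alpha$. This is at most $(M+1)2^\alpha<\delta$, so no entering arc is green. Thus $e$ is yellow and no passable cycle can leave $W$, contradicting $e\in E$. ∎

### 4.3 A Stage

A *stage* starts from a pair $(x,s)\ge0$ on a minor $H$ and a list of *corners* $(\alpha_k,\beta_k)$, for $k=0,\dots,r$. The $\alpha_k$ decrease and the $\beta_k$ increase, with consecutive differences between $\lambda_{\ell-1}/2$ and $\Lambda_{\ell-1}$. By (1), these differences are at least $8f$. The pair must be clean and faithful at every corner.

At corner $k$, color the arcs as in Section 4.2, with thresholds
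$$\delta_k=2^{\alpha_k+2f},\qquad \varepsilon_k=2^{\beta_k+2f}.$$
Compute $E_k$, $z^k$, and $\phi^k$ by Lemma 3.4. As $k$ increases, the green set grows and the red set shrinks. Hence $E_0\subseteq\dots\subseteq E_r$. Let $A_0=E_0$, let $A_k=E_k\setminus E_{k-1}$ for $1\le k\le r$, and let $A_{r+1}$ be the set of remaining arcs.

We first create reserves of flow and slack, so that the subproblems can run simultaneously. Put
$$\tilde x=x+\sum_k\theta\delta_kz^k,\qquad \tilde s=s+\sum_k\theta\varepsilon_k\Delta\phi^k .$$
We claim that
$$|\tilde x_e-x_e|\le\delta_k/4,\qquad \tilde x_e\ge\theta\delta_k/2\qquad (e\in A_k,\ 0\le k\le r),\tag{2}$$
$$|\tilde s_e-s_e|\le\varepsilon_{k-1}/4,\qquad \tilde s_e\ge\theta\varepsilon_{k-1}/2\qquad (e\in A_k,\ 1\le k\le r+1).\tag{3}$$

For (2), only the terms with index at least $k$ affect $e$. They decrease geometrically and $\theta(M+2)\le1/8$, which gives the first inequality. If $e$ is green at corner $k$, the second inequality follows from the first. If it is yellow, term $k$ adds at least $\theta\delta_k$, and the later terms subtract at most $\delta_{k+1}/4\le\theta\delta_k/2$. The proof of (3) is the same, using the terms with index at most $k-1$ and red in place of green.

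For $1\le k\le r$, we now form *subproblem $k$*.

- Its minor $H_k$ contracts $E_{k-1}$ and deletes the arcs outside $E_k$. Its arc set is $A_k$.
- Its flow $\hat x$ is $\tilde x-\theta\delta_k/2$, rounded down to a multiple of $2^{\alpha_k}$.
- Its slack $\hat s$ is $\tilde s-\theta\varepsilon_{k-1}/2$, rounded down to a multiple of $2^{\beta_{k-1}}$.
- Its ranges are $[\alpha_k+3f,\ \alpha_{k-1}+1]$ and $[\beta_{k-1}+3f,\ \beta_k+1]$.

By (2) and (3), on $A_k$ we have $\hat x,\hat s\ge0$ and
$$|\hat x-x|\le\delta_k/2,\qquad |\hat s-s|\le\varepsilon_{k-1}/2 .\tag{4}$$

**Lemma 4.2** *Each subproblem of a stage is a level $\ell-1$ subproblem.*

**Proof:** The lengths of the ranges are at most $\Lambda_{\ell-1}$, and at least $\lambda_{\ell-1}/2-3f\ge\lambda_{\ell-1}/4$.

(S1): An arc of $A_k$ is outside $E_{k-1}$ and inside $E_k$, so $x_e<\delta_{k-1}$ and $s_e<\varepsilon_k$. By Lemma 4.1, $x^*_e\le(M+2)\delta_{k-1}$ and $s^*_e\le(M+2)\varepsilon_k$. Together with (4) and $M+2\le2^f$, these give the required bounds.

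(S2): If $\hat x_e\ge2^{\alpha_{k-1}+1}$, then $x_e\ge2^{\alpha_{k-1}}$ by (4). Cleanness gives $s_e<2^{\beta_{k-1}}$, so $\hat s_e<2^{\beta_{k-1}+3f}$. Symmetrically, $\hat s_e\ge2^{\beta_k+1}$ implies $x_e<2^{\alpha_k}$, so $\hat x_e<2^{\alpha_k+3f}$.

(S3): A node set of $H_k$ corresponds to a node set of $H$ that no arc of $E_{k-1}$ crosses. Each deleted arc has $|x_e-x^*_e|\le(M+2)\delta_k$ by Lemma 4.1. Using (4) and faithfulness on $H$, the net flow of $\hat x-x^*$ into the set is at most
$$2^{\alpha_k}+M(M+2)\delta_k\le2^{\alpha_k+3f}$$
in absolute value. A cycle of $H_k$ extends through arcs of $E_{k-1}$ to a cycle of $H$. Those arcs have $|s_e-s^*_e|\le(M+2)\varepsilon_{k-1}$, and the same calculation gives the bound $2^{\beta_{k-1}+3f}$.

(S4): By the proof of (S2), an arc with $\hat x_e\ge2^{\alpha_{k-1}+1}$ is not red at corner $k-1$. It is outside $E_{k-1}$, so it is yellow and has $\Delta\phi^{k-1}_e\ge1$. Since $\Delta\phi^{k-1}$ is a tension on $H_k$, such arcs contain no directed cycle.

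An arc with $\hat s_e\ge2^{\beta_k+1}$ is not green at corner $k$, so it is a forward arc of a passable cycle inside $E_k$. The backward arcs of this cycle are green, so they have $s<2^{\beta_k}$. Those in $A_k$ then have $\hat s<2^{\beta_k+1}$. Contracting $E_{k-1}$ turns the cycle into a closed walk, which contains the required cycle through $e$. ∎

Suppose every subproblem $k$ has a solution $(\xi^k,\psi^k)$. Extend $\xi^k$ to a circulation on $H$ by routing its imbalances along a spanning forest of $E_{k-1}$. This multiplies its maximum absolute value by at most $M$. Extend $\psi^k$ so that it is constant on each component of $E_{k-1}$, and zero on discarded nodes. The *result* of the stage is
$$x^+=\tilde x+\sum_k\xi^k,\qquad s^+=\tilde s+\sum_k\Delta\psi^k .$$

**Lemma 4.3** *The pair $(x^+,s^+)$ is non-negative and has the following properties.*

1. *It is clean at $(\alpha_k+5f,\ \beta_{k-1}+5f)$ for $1\le k\le r$.*
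2. *The stage changes each flow by at most $\delta_0$ and each potential by at most $\varepsilon_r$.*
3. *If $(x,s)$ was clean at a point $(\alpha,\beta)$ with $\alpha\ge\alpha_0$ or $\beta\ge\beta_r$, then $(x^+,s^+)$ is clean at $(\alpha+5f,\beta+5f)$.*

**Proof:** The extended $\xi^k$ vanishes outside $E_k$, and $\Delta\psi^k$ vanishes on $E_{k-1}$. By the definition of a solution,
$$|\xi^k|\le M2^{\alpha_{k-1}+1+f}\le2M\theta^3\delta_{k-1},\qquad |\psi^k|\le2^{\beta_k+1+f}\le2\theta^3\varepsilon_k .$$
Summing geometric series gives, on every arc and for $0\le k\le r$,
$$\sum_{j>k}|\xi^j|\le\theta\delta_k/2,\qquad \sum_{j\le k}|\Delta\psi^j|\le\theta\varepsilon_k/2 .\tag{5}$$
The same estimates, together with Lemma 3.4, prove property 2.

Let $e\in A_k$ with $1\le k\le r$. The other subproblems change its flow by at most $\theta\delta_k/2$ and its slack by at most $\theta\varepsilon_{k-1}/2$. These are exactly the reserves that we withheld. Hence
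$$0\le x^+_e-(\hat x_e+\xi^k_e)\le\delta_k,\qquad 0\le s^+_e-(\hat s_e+\Delta\psi^k_e)\le\varepsilon_{k-1}.\tag{6}$$
On $A_0$ we have $s^+=s$, and $x^+\ge0$ by (2) and (5). On $A_{r+1}$ we have $x^+=x$, and $s^+\ge0$ by (3) and (5). So the pair is non-negative.

For property 1, consider three kinds of arcs.

- An arc outside $E_k$ had $x_e<\delta_k$, and only terms with index above $k$ change its flow. So $x^+_e<2\delta_k$.
- Symmetrically, an arc of $E_{k-1}$ has $s^+_e<2\varepsilon_{k-1}$.
- On $A_k$, the solved subproblem is clean at $(\alpha_k+4f,\beta_{k-1}+4f)$, and (6) gives the claim.

For property 3, suppose $\alpha\ge\alpha_0$ and $x^+_e\ge2^{\alpha+5f}$. By property 2, $x_e\ge2^{\alpha+2f}\ge\delta_0$. So $e\in A_0$ and $s^+_e=s_e<2^\beta$. If instead $\beta\ge\beta_r$ and $s^+_e\ge2^{\beta+5f}$, then $s_e\ge2^{\beta+2f}\ge\varepsilon_r$. So $e\in A_{r+1}$ and $x^+_e=x_e<2^\alpha$. ∎

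## 5 The Sweep Algorithm

Define the *load* of the flow range of a level $\ell$ subproblem to be the number of arcs of $G$ with
$$2^\alpha\le x^*_e\le2^{\alpha'+3f_\ell}.$$
Define the load of its slack range in the same way from $s^*$. A range is *light* if its length is at most $\lambda_\ell$ or its load is less than $g^\ell$.

At each level we give a procedure that either returns a solution or reports failure. We show that it does not fail when both ranges are light. The procedure never needs to know the loads.

### 5.1 The Bottom Level

**Lemma 5.1** *There is a level 0 procedure that succeeds whenever both ranges are light. Apart from additions, comparisons, truncations, and computations on a spanning forest, it makes at most two applications of Lemma 3.3, with $\nu=O(\lambda_0)$.*

**Proof:** Recall that $f_0=3\kappa$. We use the first of the following cases that applies, and fail if none does.

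*Case 1: The positive node excesses of $x$ sum to at most $2^{\alpha+\kappa}$.* Dropping the cycles from a path decomposition of $x$ gives a flow with the same excesses and with values in $[0,2^{\alpha+\kappa}]$. Find such a flow $x'$ by Lemma 3.3. In the units of (S1), its data have $O(\kappa)$ bits. Return $\xi=x'-x$ and $\psi=0$. The new pair is clean because all its flows are small.

It remains to bound $\xi$. Suppose $x_e\ge2^{\alpha'}$, and let $W$ be the set of nodes reachable from the head of $e$ along arcs with at least this much flow. By (S4), $e$ enters $W$. Each arc leaving $W$ carries less than $2^{\alpha'}$. Hence
$$x_e\le M2^{\alpha'}+2^{\alpha+\kappa}\le2^{\alpha'+f_0}.$$

*Case 2: The slack is nearly a tension.* Choose potentials $\psi^0$, zero at the roots of a spanning forest, such that $s^\circ=s+\Delta\psi^0$ vanishes on the forest. This case applies if $|s^\circ|\le2^{\beta+\kappa}$ on all arcs.

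Since $s\ge0$, the costs $s^\circ$ have no negative directed cycle. Find their distances $\psi^1$ by Lemma 3.3, and return $\xi=0$ and $\psi=\psi^0+\psi^1$. The new slacks lie in $[0,(M+1)2^{\beta+\kappa}]$, so the new pair is clean.

The sum of $s$ around any cycle is at most $M2^{\beta+\kappa}$. So (S4) gives
$$s_e\le M2^{\beta'}+M2^{\beta+\kappa}\le2M2^{\beta'}$$
for every arc. Hence $|\psi|\le(2M^2+M)2^{\beta'}\le2^{\beta'+f_0}$.

*Case 3: Both ranges have length at most $\lambda_0$.* Put $\bar x=\lfloor x/2^\alpha\rfloor$ and $\bar s=\lfloor s/2^\beta\rfloor$. These have $O(\lambda_0)$ bits. Find an integral circulation $\bar\xi\ge-\bar x$ that minimizes
$$\sum_e\big((M+1)\bar s_e\bar\xi_e+|\bar\xi_e|\big).$$
The capacity $1+\sum_e\bar x_e$ is never binding, so Lemma 3.3 applies. A cycle has at most $M$ arcs, so $\bar\xi$ is also optimal for the costs $\bar s$. Moreover, every cycle conformal to $\bar\xi$ has negative $\bar s$-cost, since otherwise we could remove it.

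Let $\bar\psi$ be the distances for the costs $\bar s$ in the residual network of $\bar x+\bar\xi$. Return $\xi=2^\alpha\bar\xi$ and $\psi=2^\beta\bar\psi$. On each arc, one of $\bar x+\bar\xi$ and $\bar s+\Delta\bar\psi$ is zero and the other is non-negative. So the new pair is non-negative and clean at $(\alpha,\beta)$.

Each conformal cycle has a backward arc with $\bar x_e>0$ and $\bar s_e>0$, and (S2) gives $x_e<2^{\alpha'}$ on that arc. Hence $|\xi|\le M2^{\alpha'}$.

Now consider an arc with $\bar x_e+\bar\xi_e>0$. If $\bar x_e>0$, then $s_e<2^{\beta'}$ by (S2). Otherwise $e$ is a forward arc of a negative conformal cycle. All backward arcs of that cycle have $\bar x>0$, so $2^\beta\bar s_e<M2^{\beta'}$. Only these arcs give negative residual costs, so $|\psi|\le M^22^{\beta'}$.

Finally, suppose both ranges are light. If both have length at most $\lambda_0$, then Case 3 applies. Otherwise one of them has load zero.

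If it is the flow range, then $x^*<2^\alpha$ on $H$ by (S1). By (S3), the net flow of $x$ into any node set is at most $(M+1)2^\alpha$, so Case 1 applies. If it is the slack range, the sum of $s$ around any cycle is at most $(M+1)2^\beta$ in absolute value. Each non-zero $s^\circ_e$ is such a sum, so Case 2 applies. ∎

### 5.2 The Generic Sweep

Let $\ell\ge1$ and $f=f_{\ell-1}$. The procedure keeps *lines* $a_0<\dots<a_p$ that divide the flow range into *strips*, and lines $b_0<\dots<b_q$ that divide the slack range. To *halve* a strip is to insert a line at its midpoint, rounded down.

A stage takes as its corners the grid points $(a_i,b_j)$ with $i+j=T$. Each of its subproblems then corresponds to one flow strip and one slack strip.

> **Level $\ell$ Sweep Algorithm:**
>
> Starting from the two ranges, halve strips longer than $\Lambda_{\ell-1}$ until none remain.
> Put $T:=p+q-1$.
>
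> **While** $T>0$ and fewer than $Q$ stages have been started **do:**
>
> - Start a stage whose corners are the grid points with $i+j=T$.
> - Run the level $\ell-1$ procedure on all of its subproblems.
> - If all succeed, replace $(x,s)$ by the result of the stage, add $5f$ to every line, and put $T:=T-1$.
> - Otherwise, discard the stage and choose one failed subproblem. Halve each of its two strips that is longer than $\lambda_{\ell-1}$. Put $T:=\min(T+2,\ p+q-1)$, using the new $p$ and $q$.
>
> **End.**
>
> If $T=0$, return the accumulated circulation and potentials. Otherwise fail.

**Lemma 5.2** *Every stage satisfies the requirements of Section 4.3. If the sweep does not fail, it returns a solution.*

**Proof:** All strips have length between $\lambda_{\ell-1}/2$ and $\Lambda_{\ell-1}$. The pair stays faithful at $(\alpha,\beta)$, and hence at every grid point. We claim that the pair is always clean at each grid point $(a_i,b_j)$ with
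$$i+j\ge T,\quad\text{or}\quad i=p,\quad\text{or}\quad j=q .$$

Initially this follows from (S2), since $i+j\ge p+q-1$ forces $i=p$ or $j=q$.

After a successful stage, Lemma 4.3(1) covers the shifted points with $i+j=T-1$, $i<p$, and $j<q$. Lemma 4.3(3) covers those with $i=p$ or $j=q$. Every other required point lies above and to the right of one of these.

A failed stage inserts at most one line on each axis. So a new grid point with index sum at least $T+2$ lies above and to the right of an old one with index sum at least $T$. The extreme lines do not move. This proves the claim.

The total shift is at most $5Qf=f_\ell$. When $T=0$, the pair is therefore clean at $(\alpha+f_\ell,\beta+f_\ell)$. By Lemma 4.3(2), the successful stage numbered $t=0,1,\dots$ changes flows by at most $2^{\alpha'+5tf+2f}$. These changes sum to at most $2^{\alpha'+f_\ell}$. The bound for potentials is symmetric. All changes are multiples of the units in (S1). ∎

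**Lemma 5.3** *At every level, the procedure succeeds if both ranges are light.*

**Proof:** We use induction on $\ell$, starting from Lemma 5.1. Describe each strip by its position with all shifts removed. The strips on each axis then belong to a fixed binary tree of halvings.

Call a flow strip $[a,a']$ *heavy* if it is longer than $\lambda_{\ell-1}$ and at least $g^{\ell-1}$ arcs of $G$ satisfy
$$2^a\le x^*_e\le2^{a'+2f_\ell}.$$
Define heavy slack strips in the same way.

By induction, a failed subproblem has a range that is not light. That range is no longer than its strip. The interval used to define its load lies within $[a,a'+2f_\ell]$, because the shift is at most $f_\ell$ and $3f+1\le f_\ell$. So the strip is heavy, and the algorithm halves it. Each failed stage therefore uses up a different heavy strip.

We count the heavy strips that can occur on one axis. If the range has length at most $\lambda_\ell=g\lambda_{\ell-1}$, then fewer than $g$ strips of the tree are longer than $\lambda_{\ell-1}$.

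Otherwise the range has load less than $g^\ell$. Strips that occur at one depth of the tree do not overlap, and each has length at least $8f_\ell$ by (1). So each arc is counted by at most two of them, and fewer than $2g$ of them are heavy. Heavy strips that occur have lengths in $(\lambda_{\ell-1},2^d\lambda_{\ell-1}]$, so they lie at no more than $d+1$ depths.

Hence the number $F$ of failed stages is at most $4g(d+1)$. The initial halving leaves at most $g$ strips on each axis, so initially $T<2g$. Each failed stage raises $T$ by at most two. The sweep thus reaches $T=0$ within $2g+3F\le Q$ stages. ∎

The complete algorithm runs the level $h$ sweep on $G$ and $(x^0,s^0)$, with both ranges equal to $[L-\Lambda_h,\ L]$. It then applies Lemmas 2.2 and 2.1.

**Lemma 5.4** *The complete algorithm solves (P).*

**Proof:** The bounds at the end of Section 2.1 give (S1). Conditions (S2) and (S4) are vacuous, since $x^0,s^0<2^L$. Condition (S3) holds because $x^0-x^*$ is a circulation and $s^0-s^*$ is a tension.

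If $d=0$, both ranges have length $\lambda_h$. If $d>0$, then $g^h<L$, so $g^h>M$ and both loads are less than $g^h$. In either case both ranges are light, and the sweep succeeds by Lemma 5.3.

We have $\Lambda_h\ge2L$ and $\Lambda_h\ge16f_h$, so $L-\Lambda_h+f_h\le-\kappa$. The resulting feasible pair is therefore clean at $(-\kappa,-\kappa)$, as Lemma 2.2 requires. ∎

### 5.3 Efficient Implementation of the Sweep

Let $O^*$ hide factors of the form $g^{O(1)}(\log(mL))^{O(1)}$. The exponent of $g$ is an absolute constant, while the exponent of the logarithm may depend on $h$. Since $d\le\log_2L$, we have
$$Q,\lambda_0=O^*(1),\qquad Q^\ell=O^*(g^\ell),\qquad g^h\le2^h\min(L,M+1),\qquad \Lambda_h=O^*(L).\tag{7}$$

A *batch* is a collection of subproblems of one level with pairwise disjoint arc sets. Subproblems without arcs are dropped. We run the members of a batch in lockstep, so that their first stages run together, then their second stages, and so on. A member that finishes early waits.

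The subproblems created by simultaneous stages again have disjoint arc sets, so they form one batch at the next level down. Consequently there are at most $Q^{h-\ell}$ batches at level $\ell$.

**Lemma 5.5** *Apart from the batches below it, a level $\ell$ batch takes*
$$O^*\big(\sqrt n\,(1+m/w)+m\Lambda_\ell/w\big)$$
*expected time on the word RAM.*

**Proof:** A batch has at most $M$ arcs and at most $Q$ rounds of stages. Each stage has $O(Q)$ corners, so we can afford a separate copy of each member for each corner. We divide the work into two kinds.

The *short* work consists of the applications of Lemmas 3.3 and 3.4. Its data have $O^*(1)$ bits. For the whole batch, it has size $O^*(m)$ and takes $O^*(\sqrt n)$ expected steps. We copy its data into an array of that size. By Lemma 3.1, it costs $O^*(\sqrt n(1+m/w))$ time.

The *long* work is everything else. It includes coloring arcs, forming minors and spanning forests, truncating numbers, extending solutions, adding them up, and copying data.

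By (S1) and the bounds in Lemma 5.2, all the numbers involved have $O(\Lambda_\ell)$ bits in the units of their own subproblem. We store them one bit per cell. The routines listed in Section 3.1 then do this work in $O^*(1)$ steps and size $O^*(m\Lambda_\ell)$. By Lemma 3.1, it costs $O^*(1+m\Lambda_\ell/w)$ time. ∎

**Proof of Theorem 1.1:** Correctness is Lemma 5.4. Randomness affects only the number of attempts in Lemma 3.3 and the choice among valid answers.

Concatenating the input numbers into a bit string takes $O(m)$ time. The rounding of Lemma 2.2 costs no more than a level $h$ batch. The final potentials of adjacent nodes differ by at most $2nC$. After we subtract the potential of one node from all of them, each output number fits in $O(1)$ words.

Now sum Lemma 5.5 over all batches. Since $g^{h-\ell}\Lambda_\ell=\Lambda_h$, the expected total time is
$$O^*\big(m+g^h\sqrt n\,(1+m/w)+m\Lambda_h/w\big).$$
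By (7), we have $g^h=O(m)$, $g^h=O(L)$, and $\Lambda_h=O^*(L)$. As $L\le w$, the total is $O^*(m\sqrt n)$.

Finally, $g=O(m^{1/h})$, and its exponent in $O^*$ does not depend on $h$. For a large enough constant $h$, the power of $g$ and the powers of $\log m$ together are $O(m^\gamma)$. What remains is a power of $\log L$. ∎

## 6 Practical Limits and Future Directions

The improvement concerns long numbers, and it assumes words as long as those numbers. Together with the large hidden factors, this makes the result a theoretical one. Its content is that, in the word RAM, exact optimization over numbers with polynomially many bits costs only a factor $m^\gamma$ more than the Lee–Sidford bound for short numbers.

The factor $\sqrt n$ is the number of parallel steps in Theorem 3.2, and it enters nowhere else. A solver of near-linear size that needed fewer steps would improve Theorem 1.1 in proportion. The sequential almost-linear algorithms do not help directly, because Lemma 3.1 charges for every step. The solver is also our only source of randomness.

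The factor $(\log L)^c$ comes from the bisection that locates the values of an optimal solution, and from simulating arithmetic bit by bit. We do not know whether it can be removed.

The main question left open is whether a bound near $m\sqrt n$ holds for real data, using only arithmetic operations and comparisons. Our recursion reduces the problem to about $m$ batches of about $m$ arcs each, and we rely on word operations to process a batch in sublinear time. A strongly polynomial version would need a different way to avoid visiting every arc in every batch.
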